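\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}
\title{All function-preserving transformations of deep networks\\ with refinable activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An activation function built from a subdivision scheme lets a neural network grow without changing its outputs, by splitting neurons and by inserting layers that sum the identity. We prove the converse, for arbitrary depths, widths and real parameters. Suppose that the basic limit function is $C^1$ and has locally independent shifts. If the approximation order is two, then two networks compute the same function if and only if, on each of finitely many input regions, these two operations and trivial simplifications turn one into the other. For every higher order this is false, and it becomes true once the exact generation of polynomials is added as an operation.

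The proof rests on an algebraic independence theorem for nested compositions of refinable functions. As a further consequence, unless the activation is a spline, a network with generic weights and unsaturated neurons cannot be reproduced, even locally, with fewer neurons or with fewer layers.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A trained neural network (NN) is often enlarged by a \emph{function-preserving} transformation, so that training can resume from what has been learned (\cite{CGS16,WWRC16}). Which transformations are available depends on the activation function. \cite{LU24} used subdivision schemes to construct activations that admit two of them: a neuron can be split into scaled and shifted copies, and a layer that sums the identity can be inserted. That work also asks whether the benefit of such transformations depends on the approximation order of the scheme. Here we determine all the transformations that these activations admit. The answer is governed by the approximation order.

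Classifications of this kind are known for few activations. For $\tanh$, only sign changes and permutations occur, apart from removable neurons. This was proved by \cite{Sus92} for one hidden layer, by \cite{Fef94} for generic deep networks, and by \cite{VB21} in general, within a theory that covers a class of $\tanh$-type functions. The proofs for deep networks follow complex singularities. For ReLU, \cite{ZB26} obtain a complete set of rules from the completeness theorem of \L ukasiewicz logic. Neither method applies to a refinable activation other than a spline, since it is neither analytic nor piecewise polynomial on any part of its transition interval. Being self-similar, it might also satisfy unexpected identities under composition. We show that it does not.

Let $\phi$ be the basic limit function of a convergent binary subdivision scheme. It is supported in $[0,d+1]$, and
\[
\phi(t)=\sum_{l=0}^{d+1}a_l\phi(2t-l),\qquad a_0a_{d+1}\neq0,\qquad \sum_{l\in\Z}\phi(t-l)=1.
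\]
Write $\sum_la_lz^l=(1+z)\sum_lb_lz^l$. The activation of \cite{LU24}, with its argument shifted by $d/2$ (which only changes the biases), is $\sigma(t)=-\frac12+\sum_{m\geq0}\phi(t-m)$. It satisfies
\[
\sigma(t)=\sum_{l=0}^{d}b_l\,\sigma(2t-l),\qquad \sigma=-\tfrac12\ \text{on }(-\infty,0],\qquad \sigma=\tfrac12\ \text{on }[d,\infty).
\]
Let $V_n$ be the space of functions $\sum_{l\in\Z}c_l\phi(2^nt-l)$ with arbitrary real coefficients, and let $V=\bigcup_nV_n$. The polynomials in $V_0$ form a finite-dimensional space invariant under integer shifts. They are therefore the space $\Pi_r$ of polynomials of degree at most $r$, for some $r\leq d$. The number $r+1$ is the \emph{approximation order} of the spaces $V_n$.

\begin{defi}\label{def_adm}
The activation $\sigma$ is \emph{admissible} if $\phi\in C^1$, $r\geq1$, and the shifts of $\phi$ are \emph{locally independent}: whenever $\sum_lc_l\phi(\cdot-l)$ vanishes on an open interval $I$, we have $c_l=0$ for all $l$ such that $(l,l+d+1)$ meets $I$.
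\end{defi}

For binary schemes, local independence is known to be equivalent to the usual linear independence of the shifts (see \cite{Lem91,HS99}). Thus $C^1$ interpolatory schemes and $C^1$ Daubechies functions give admissible activations. The case $r=d$ is that of B-Splines (\cite{LLS95}).

A simple family of monotone examples is obtained from the symbol $\frac12(1+z)^2(p+(1-p)z)$, $0<p<1$:
\[
\sigma_p(t)=\tfrac p2\sigma_p(2t)+\tfrac12\sigma_p(2t-1)+\tfrac{1-p}2\sigma_p(2t-2),\qquad
\sigma_p(t)+\sigma_p(t+1)=t+p-1\ \text{ on }[0,1].
\]
Here $\sigma_p'(t)=\mu_p([t-1,t])$, where $\mu_p$ is the law of a number in $[0,1]$ whose binary digits are independent and equal $0$ with probability $p$. The value $p=\frac12$ gives the quadratic spline activation. For $p\neq\frac12$, the measure $\mu_p$ is singular and has full support, so $1,t,\sigma_p$ are independent on every subinterval of $[0,1]$. Hence $\sigma_p$ is admissible with $r=1$. For these activations, the two operations of \cite{LU24} explain every coincidence between two networks.

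Section~\ref{sec_nn} states the classification (Theorem~\ref{thm_main}) and the minimality result (Theorem~\ref{thm_min}), and derives both from an independence theorem (Theorem~\ref{thm_indep}). Section~\ref{sec_indep} proves that theorem, and Section~\ref{sec_concl} concludes. Throughout, $\sigma$ is admissible and open sets are non-empty.

\section{Comparing two neural networks}\label{sec_nn}

\subsection{A complete list of operations}

A \emph{network} in the inputs $x=(x_1,\dots,x_{n_0})$ is a formal linear combination of $1,x_1,\dots,x_{n_0}$ and of \emph{neurons} $\sigma[g]$, where the \emph{preactivation} $g$ is a previously constructed network. This includes multilayer perceptrons, with or without skip connections. Equal terms are collected, so permuting neurons, duplicating them and padding with zeros are built into the definition. If polynomials are allowed in place of linear combinations, we speak of \emph{extended networks}. We use the same letter for a network and for the function it computes.

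Since $\phi(t)=\sigma(t)-\sigma(t-1)$, local independence shows that $1,\sigma(t),\dots,\sigma(t+d-1)$ is a basis of $V_0|_{[0,1]}$. Hence there are unique coefficients with
\begin{equation}\label{eq_powers}
t^k=c_k+\sum_{i=0}^{d-1}c_{k,i}\,\sigma(t+i),\qquad t\in[0,1],\quad 1\leq k\leq r.
\end{equation}
Consecutive coefficients of $t\in V_0$ differ by $1$, so $c_{1,i}=1$. The case $k=1$ is thus the property of summing the identity.

Put $\check\phi(t)=\phi(d+1-t)$. On an open set $X\subset\R^{n_0}$, the following replacements do not alter the outputs.
\begin{itemize}[leftmargin=3em]
\item[(S)] Splitting: $\sigma[g]\leftrightarrow\sum_lb_l\,\sigma[2g-l]$.
\item[(P$_k$)] Summing the $k$-th power: $g^k\leftrightarrow c_k+\sum_ic_{k,i}\,\sigma[g+i]$, if $g(X)\subset[0,1]$.
\item[(T)] Trivial simplifications: $\sigma[c]\leftrightarrow\sigma(c)$ for $c\in\R$; $\sigma[g]\leftrightarrow-\frac12$ if $g\leq0$ on $X$; $\sigma[g]\leftrightarrow\frac12$ if $g\geq d$ on $X$; and $\sigma[g]\leftrightarrow-\sigma[d-g]$ if $\phi=\check\phi$.
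\end{itemize}
The widening of \cite{LU24} is (S), and the layer insertion is (P$_1$) applied to rescaled signals.

\begin{defi}
Two networks are \emph{equivalent on $X$} under a set of rules if finitely many applications of the rules, in either direction and to any subexpression, turn one into the other. They are \emph{piecewise equivalent} on an open set $\Omega$ if they are equivalent on each of finitely many open subsets whose union is dense in $\Omega$.
\end{defi}

\begin{thm}\label{thm_main}
Let $\sigma$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item If $r=1$, two networks compute the same function on an open set $\Omega$ if and only if they are piecewise equivalent on $\Omega$ under \textup{(S), (P$_1$), (T)}.
\item For any $r$, the same holds for extended networks and the rules \textup{(S), (P$_1$), \dots, (P$_r$), (T)}.
\item If $r\geq2$, the conclusion of (a) is false.
\end{enumerate}
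\end{thm}

To prove it, we bring networks to a normal form. Let $\D=\Z[\frac12]$. Let $\Lambda=\{2^k:k\in\Z\}$ if $\phi\neq\check\phi$, and $\Lambda=\{\pm2^k:k\in\Z\}$ if $\phi=\check\phi$. Two functions $g,h$ are \emph{related} on a set if $g=\lambda h+\beta$ there, with $\lambda\in\Lambda$ and $\beta\in\D$.

Choose $N=d-r$ of the functions $\sigma(\cdot+i)$, $0\leq i<d$, that complete $1,t,\dots,t^r$ to a basis of $V_0|_{[0,1]}$. Call them $\theta_1,\dots,\theta_N$, and write $\theta_\nu[g]$ for the corresponding neurons. The identities \eqref{eq_powers} span all linear relations on $[0,1]$ among $1,\dots,t^r,\sigma(t),\dots,\sigma(t+d-1)$. Therefore, if $g(X)\subset[0,1]$ and $i\in\Z$, the rules (P$_k$) and (T) give an equivalence
\begin{equation}\label{eq_reduce}
\sigma[g+i]\ \leftrightarrow\ p(g)+\sum_{\nu}u_\nu\,\theta_\nu[g],\qquad p\in\Pi_r,\quad u\in\R^N .
\end{equation}

\begin{defi}
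A list $g_1,\dots,g_m$ of extended networks is \emph{reduced} on $X$ if
\begin{enumerate}[label=(\roman*)]
\item each $g_i$ is a polynomial in $x$ and the $\theta_\nu[g_j]$ with $j<i$, and $g_i(X)\subset(0,1)$;
\item on no open subset of $X$ is an entry constant, or are two entries related.
\end{enumerate}
The \emph{variables} of the list are $x_1,\dots,x_{n_0}$ and the $mN$ neurons $\theta_\nu[g_i]$.
\end{defi}

\begin{thm}\label{thm_indep}
No non-zero polynomial in the variables of a list reduced on $X$ vanishes on an open subset of $X$.
\end{thm}

The statement is in the spirit of the theorem of \cite{Ax71} on the exponential function: every algebraic relation is explained by the functional equations. It is proved in Section~\ref{sec_indep}.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Piecewise equivalent networks agree on $\Omega$ by continuity. For the converse in (a) and (b), we process the neurons of both networks one at a time, each after those that feed it. We maintain finitely many open sets with dense union in $\Omega$. Each set carries a reduced list, and on it every processed neuron is equivalent to a polynomial in the variables. We start with $\Omega$ and the empty list.

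Consider a current set $X$, its list $g_1,\dots,g_m$, and the next neuron $\sigma[g]$. We may assume that $g$ is a polynomial in the variables. By Theorem~\ref{thm_indep}, if $g$ is constant or related to some $g_j$ on an open subset, then this holds as an identity of polynomials. If $g$ is constant, we use (T). Two cases remain.

\emph{Case A: $g$ is related to no entry.} Its level sets are nowhere dense. Replace $X$ by those of the subsets $\{g<0\}$, $\{g>d\}$ and $\{i<g<i+1\}$, $0\leq i<d$, that are not empty. On the first two, use (T). On the others, append $g-i$ to the list and use \eqref{eq_reduce}.

\emph{Case B: $g$ is related to $g_j$.} After a reflection by (T) if necessary, $g=2^kg_j+\beta$ with $\beta\in\D$. Take $n\geq\max\{k,0\}$ with $2^{n-k}\beta\in\Z$, and replace $X$ by the subsets $\{l<2^ng_j<l+1\}$, $0\leq l<2^n$. On each of them put $g_j'=2^ng_j-l$. Splitting $\sigma[g]$ a total of $n-k$ times, and each $\theta_\nu[g_j]$ a total of $n$ times, gives combinations of neurons $\sigma[g_j'+i]$, $i\in\Z$. Apply \eqref{eq_reduce} to these, replace $g_j$ by $g_j'$, and substitute successively in $g_{j+1},\dots,g_m$. These later entries do not change as functions, so the list remains reduced.

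At the end, on each set, both networks are equivalent to polynomials in the same variables. By Theorem~\ref{thm_indep}, the two polynomials are equal. If $r=1$, every polynomial that occurs has degree at most one, so only ordinary networks are used. This proves (a) and (b).

For (c) we construct an invariant. Fix $X$ and $g_0\in C(X)$, and let $\overline f$ be the class of $f$ in $B=C(X)/\operatorname{span}\{1,g_0\}$. Put $\chi(g)=1$ if $g=\lambda g_0+c$ on $X$ with $\lambda\in\Lambda$, $c\in\R$, and $\chi(g)=0$ otherwise. Define a linear map $\delta$ from networks to $C(X)\otimes_\R B$ by
\[
\delta1=\delta x_i=0,\qquad \delta\,\sigma[g]=(\sigma'\circ g)\,\delta g+\chi(g)\,1\otimes\overline{\sigma\circ g}.
\]
It vanishes on both sides of $\sigma[c]\leftrightarrow\sigma(c)$. Every other rule among (S), (P$_1$), (T) has the form $\sum_le_l\sigma[\lambda_lg+\beta_l]\leftrightarrow ag+b$ with $\lambda_l\in\Lambda$, and comes from an identity on a non-degenerate interval containing $g(X)$. By that identity and its derivative, $\delta$ maps both sides to $a\,\delta g$. Hence equivalent networks have the same $\delta$.

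Let $r\geq2$, and let $q(x)$ be the network on the right of \eqref{eq_powers} for $k=2$. Then $q(x)$ and $\frac19q(3x)$ agree on $(0,\frac13)$. On any open subset, with $g_0=x$, their invariants are $1\otimes\overline{x^2}\neq0$ and $0$.
\end{proof}

\begin{rmk}
The division into regions cannot be avoided in (a). The networks
\[
\sigma\big[\sigma[x]+\sigma[x-d]\big]\qquad\text{and}\qquad \sigma\big[\sigma[x]-\tfrac12\big]+\sigma\big[\sigma[x-d]+\tfrac12\big]+\tfrac12
\]
are equivalent under (T) on $(-\infty,d)$ and on $(d,\infty)$. On $X=\R$, with $g_0=\sigma(x)+\sigma(x-d)$, the invariant $\delta$ vanishes on the second. It does not vanish on the first, since $\sigma$ is not affine on $[-1,1]$.
\end{rmk}

\subsection{Networks from which no neuron or layer can be saved}

For B-Splines, a network is locally a polynomial, which says little about its neurons. In all other cases the outputs on any open set remember every active neuron.

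\begin{thm}\label{thm_min}
Let $r<d$. Let $\cN$ be a multilayer perceptron with affine output, $L$ hidden layers and $M$ hidden neurons, whose preactivations take values in $(0,d)$ on an open set $X$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item every hidden neuron has a non-zero incoming weight and a non-zero outgoing weight;
\item no two neurons of a layer have incoming weights and biases $(w,b)$ and $(\lambda w,\lambda b+\beta)$ with $\lambda\in\Lambda$, $\beta\in\D$.
\end{enumerate}
Then every network $\cN'$ that agrees with $\cN$ on $X$ has at least $M$ neurons and at least $L$ hidden layers. Moreover, on some open subset of $X$, every preactivation of $\cN$ is related to one of $\cN'$.
\end{thm}

Conditions (i) and (ii) exclude only a null set of parameters.

\begin{proof}
Run the procedure above on the neurons of $\cN'$ in order of depth, and then on those of $\cN$. Keep one of the final open sets, with its list $g_1,\dots,g_m$. Each entry is related to the preactivation of the neuron that created it in Case A. Let its \emph{rank} be the depth of that neuron if it belongs to $\cN'$, and $\infty$ otherwise. Ranks do not decrease along the list. An entry of finite rank involves only variables of smaller rank, and the common output involves only variables of finite rank.

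For a polynomial $f$ in the variables, let $\iota(f)$ be the largest $j$ such that some $\theta_\nu[g_j]$ occurs in $f$, or $0$ if none does. By Theorem~\ref{thm_indep}, $\iota(f)$ depends only on the function $f$. A non-constant preactivation $g$ of $\cN$ is related to one entry $g_{j(g)}$, and by construction
\[
\sigma\circ g=p(g_{j(g)})+\sum_\nu u_\nu\theta_\nu(g_{j(g)}).
\]
Here $u\neq0$, because $\sigma$ is not a polynomial on any subinterval of $(0,d)$ (Lemma~\ref{lem_poly} below). Thus $\iota(\sigma\circ g)=j(g)>\iota(g)$. For a non-trivial combination of such neurons with distinct indices $j(g)$, the value of $\iota$ is the largest index that occurs.

We claim that all preactivations of $\cN$ are non-constant and pairwise unrelated. In the first layer this follows from (i) and (ii). Suppose it holds up to layer $\ell$. Then $1$ and the neurons of layer $\ell$ are linearly independent, so (i) and (ii) give the claim within layer $\ell+1$. For a preactivation in that layer, $\iota$ is the index of a neuron of layer $\ell$. For an earlier preactivation, $\iota$ is $0$ or the index of a neuron before layer $\ell$. Related functions have the same $\iota$, so the claim follows.

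If $\sigma[g]$ enters a preactivation $h$, or the output $h$, with non-zero weight, then $j(g)\leq\iota(h)$. Going backwards from the output, all the entries $g_{j(g)}$ have finite rank, and the rank increases strictly along every non-zero connection. Hence $\cN'$ created at least $M$ entries, and one of them has rank at least $L$.
\end{proof}

\section{Algebraic independence of refinable neurons}\label{sec_indep}

Theorem~\ref{thm_indep} is trivial when $N=0$, so we assume $r<d$ from now on. The plan is to magnify a supposed relation at the rate given by the roughness of $\phi$. In the limit, compositions linearize and a relation with a single hidden layer remains. Comparing magnifications under smooth maps is a familiar idea for self-similar measures (see \cite{Hoc12}).

We use two published results.
\begin{itemize}
\item If two real square matrices $A_0,A_1$ have no common non-trivial invariant subspace, there are a norm and a number $\rho$ such that $\max\{\|A_0u\|,\|A_1u\|\}=\rho\|u\|$ for all $u$ (\cite{Bar88}; see also \cite{Wir02}).
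\item In characteristic zero, a tensor product of finite-dimensional semisimple representations of any group is semisimple (\cite{Che55}).
\end{itemize}
A \emph{cell} of level $n$ is an interval $2^{-n}[i,i+1]$, $i\in\Z$. We write $\Delta_hf=f(\cdot+h)-f$. Everything proved for $\phi$ also applies to $\check\phi$.

\subsection{From one interval to the whole line}

\begin{lem}\label{lem_poly}
\begin{enumerate}[label=(\alph*)]
\item If $F\in V_n$ equals a polynomial $p$ on an open interval, then $p\in\Pi_r$, and $F=p$ on every cell of level $n$ that meets the interval.
\item $\phi$ is not a polynomial on any subinterval of $(0,1)$, and $\sigma$ is not a polynomial on any subinterval of $(0,d)$.
\item If $F\in V_n$ is a polynomial on each of two adjacent cells of level $n$, the two polynomials coincide.
\item If $F\in V$ is real analytic on an open interval, it is a polynomial there.
\end{enumerate}
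\end{lem}

\begin{proof}
(a) Let $k=\deg p$. For large $n'$, the function $F(2^{-n'}\cdot)=\sum_lc_l\phi(\cdot-l)$ equals $q=p(2^{-n'}\cdot)$ on a long interval. Applying $\Delta_1^{k+1}$ and local independence, we see that $c_l$ is a polynomial in $l$ of degree at most $k$ on a long range. Extending this polynomial to all $l$ gives $G\in V_0$ with $\Delta_1^{k+1}G=0$, and $G=q$ on an interval longer than $k+1$. Thus $G=q$ and $k\leq r$. Now apply local independence to $F-p\in V_n$.

(b) If $\phi$ is a polynomial on a subinterval of $(0,1)$, then by (a) the function $\phi(2^{-n}t)=a_0^n\phi(t)+\sum_{l\geq1}c_l\phi(t-l)$ is a polynomial on $[0,2^n]$. Going from left to right, $\phi$ is a polynomial on every $[i,i+1]$. Then $V_0|_{[0,1]}=\Pi_r$, contrary to $r<d$.

If $\sigma=p\in\Pi_r$ on $[i,i+1]$ with $0\leq i<d$, then the $d+1$ coefficients of $\sigma$ that are active there follow a polynomial of degree at most $r$. Their $d$ differences follow a polynomial of degree at most $d-2$. But exactly $d-1$ of these differences vanish.

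(c) Take $n=0$ and subtract the first polynomial. If $F=0$ on $[i-1,i]$, then $F=c\phi(\cdot-i)$ on $[i,i+1]$, and $c=0$ by (b).

(d) Fix $\tau\in\D$ in the interval. For large $n$, the functions $F(\tau+2^{-n}s)$, $s\in[0,1]$, lie in $V_0|_{[0,1]}$. They therefore satisfy a finite non-trivial relation, with coefficients $q_n$. Then $F^{(k)}(\tau)\sum_nq_n2^{-nk}=0$ for all $k$, and the sum is non-zero for large $k$.
\end{proof}

The next lemma converts a relation on one cell into a relation among compactly supported functions.

\begin{lem}\label{lem_cut}
For every $m$ there are $C$ and $h=2^{-K}$ with the following property. Let $f_j=F_j(\cdot+\beta_j)$, $1\leq j\leq m$, with $F_j\in V_0$, $\beta_j\in\R$ and $\beta_1=0$, and suppose that $f_1$ is not a polynomial on $[0,1]$. Then there are an operator $Qf=\sum_{i=0}^Cp_if(\cdot+ih)$ and functions $G_1,\dots,G_m$ such that:
\begin{enumerate}[label=(\roman*)]
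\item $G_j$ is a finite combination of the functions $\phi(2^K(t+\beta_j)-l)$, and $G_1\neq0$;
\item on each interval $J$ of length $4h$, either all $G_j$ vanish, or $G_j=Qf_j$ for all $j$ and $J+ih\subset(0,1)$ for $0\leq i\leq C$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $C=2m(d+5)$ and $(C+2)h<\frac14$. Expand $Qf_j$ in the functions $\phi(2^K(t+\beta_j)-l)$. At most $2(d+5)$ of them have an open support that comes within $2h$ of $\frac14$ or $\frac34$. Choose $p\neq0$ so that their coefficients vanish for all $j$. Let $G_j$ be $Qf_j$ on $[\frac14,\frac34]$ and zero elsewhere. All the assertions hold, except perhaps $G_1\neq0$.

Suppose that $G_1=0$ occurs for arbitrarily large $K$, with data depending on $K$. Fix a complement $W$ of $\Pi_r$ in $V_0|_{[0,1]}$, and let $u_K$ be the $W$-component of $f_1$, normalized to norm one. The non-zero operator $\Delta_h^{r+1}Q$ annihilates $u_K$ on $[\frac14,\frac34-(r+1)h]$. Write it as a polynomial of degree at most $C+r+1$ in $\Delta_h/h$, and scale its largest coefficient to $1$. Along a subsequence, $u_K\to u\in W\setminus\{0\}$, and $u$ solves a non-trivial linear differential equation with constant coefficients on $(\frac14,\frac34)$, in the sense of distributions. So $u$ is analytic there, and $u\in\Pi_r$ by Lemma~\ref{lem_poly}. This is a contradiction.
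\end{proof}

\begin{lem}\label{lem_spread}
Let $H=\D$ or $H=\R$. For each $t\in\R$, let $\cP_t$ be a linear space of functions that contains all functions vanishing near $t$. Assume that $f\in\cP_{t+\tau}\iff f(\cdot+\tau)\in\cP_t$ for $\tau\in H$. Let $F_j\in V$, and let $\beta_j\in H$ be distinct modulo $\D$. If $\sum_{j=1}^mF_j(\cdot+\beta_j)\in\cP_t$ for all $t$ in an open interval $I$, and some term is not a polynomial on $I$, then $V\subset\cP_t$ for all $t\in\R$.
\end{lem}

\begin{proof}
We may assume that this term is the first and that $\beta_1=0$. By Lemma~\ref{lem_poly}, $F_1$ fails to be a polynomial on cells in $I$ of arbitrarily high level. Apply Lemma~\ref{lem_cut}, rescaled to such a cell. Then $G=\sum_jG_j\in\cP_t$ for all $t$.

For every large $n$, $G$ is a non-trivial finite combination of distinct $H$-translates of $\psi=\phi(2^n\cdot)$. After a translation and a scaling, $\psi+\sum_ic_i\psi(\cdot-s_i)\in\cP_t$ for all $t$, with $s_i\in H$ and $s_i\geq\eta>0$. We have $\psi\in\cP_t$ for $t<0$, hence for $t<\eta$, for $t<2\eta$, and so on. Every element of $V_n$ is locally a finite combination of dyadic translates of $\psi$.
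\end{proof}

For a single refinable function, local-to-global principles of this kind go back to \cite{HS99}. Taking for $\cP_t$ the functions that are polynomials near $t$, we obtain, for $F_j\in V$ and real $\beta_j$ distinct modulo $\D$:
\begin{equation}\label{eq_phases}
\sum_jF_j(\cdot+\beta_j)\ \text{is a polynomial on }I\quad\Longrightarrow\quad\text{each term lies in $\Pi_r$ on }I .
\end{equation}

From now on, $W$ is the span of $\theta_1,\dots,\theta_N$ on $[0,1]$. For $\eps\in\{0,1\}$ and $u\in W$, let $A_\eps u$ be the $W$-component of $u((\cdot+\eps)/2)$ in $V_0|_{[0,1]}=\Pi_r\oplus W$. The \emph{component} of $F\in V_n$ on a cell $[\tau,\tau+2^{-n}]$ is the $W$-component of $F(\tau+2^{-n}\cdot)$. Its images under $A_0$ and $A_1$ are the components on the two halves. The next fact is a case of the irreducibility theory of \cite{Pro07}; we include a short proof.

\begin{lem}\label{lem_irr}
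$A_0$ and $A_1$ are invertible and have no common non-trivial invariant subspace.
\end{lem}

\begin{proof}
Invertibility follows from Lemma~\ref{lem_poly}(a). Let $W'\neq0$ be invariant. Let $\cP_t$ consist of the functions that agree near $t$ with some $F\in V$ whose components on all sufficiently small cells containing $t$ lie in $W'$. Applying Lemma~\ref{lem_spread} with $H=\D$ to a non-zero element of $W'$ gives $V\subset\cP_0$. So for each $u\in W$ we have $A_0^nu\in W'$ for large $n$, whence $u\in W'$.
\end{proof}

\subsection{Linear relations among dilates and shifts}

For $\lambda\neq0$, let $M_\lambda$ be the span of all polynomials and all functions $F(\lambda t+\beta)$ with $F\in V$, $\beta\in\R$. It depends only on the coset $\lambda\Lambda$. A function is \emph{locally in} a space if it agrees near every point with an element of that space.

\begin{lem}\label{lem_scale}
If $\phi$ is locally in $M_\lambda$, then $\lambda\in\Lambda$.
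\end{lem}

\begin{proof}
Near $0$, write $\phi=p+\sum_jF_j(\lambda t+\beta_j)$ with the $\beta_j$ distinct modulo $\D$. By \eqref{eq_phases}, after subtracting elements of $\Pi_r$, every term vanishes just to the left of $0$, and $p=0$. The terms with $\beta_j\notin\D$ then vanish near $0$, by Lemma~\ref{lem_poly}(a). By local independence, only one shift is active in the remaining term. Near $0$ we have $\phi(t)=a_0\phi(2t)$ and $\check\phi(t)=a_{d+1}\check\phi(2t)$, so
\begin{equation}\label{eq_end}
\phi(t)=c\,\psi(|\lambda|t)\ \text{ near }0,\qquad \psi=\phi\ \text{ if }\lambda>0,\quad \psi=\check\phi\ \text{ if }\lambda<0 .
\end{equation}

The $d+2$ functions $\phi(t+i2^{-n})\in V_n$, $0\leq i\leq d+1$, are linearly dependent on $(0,2^{-n})$. For large $n$, \eqref{eq_end} turns this into a relation among non-polynomial pieces of the translates of $\psi$ by $i|\lambda|2^{-n}$. By \eqref{eq_phases}, these numbers are not distinct modulo $\D$. Hence $\lambda$ is rational.

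Suppose that $\lambda>0$ is not a power of $2$. Then $\log_2\lambda$ is irrational. For large $u$, the continuous function $e(u)=|a_0|^{-u}|\phi(2^{-u})|$ is non-zero and $1$-periodic. By \eqref{eq_end}, a shift by $\log_2\lambda$ multiplies it by a constant, which is $1$ by comparison of maxima. So $e$ is constant, and $\phi$ is a multiple of a power of $t$ for small $t>0$. This contradicts Lemma~\ref{lem_poly}(b),(d).

Finally, let $\lambda<0$. Substituting the hypothesis into itself shows that $\phi$ is locally in $M_{\lambda^2}$. Thus $\lambda^2$ is a power of $2$, and so is the rational number $|\lambda|$. By \eqref{eq_end}, $\phi(2^{-n}t)=c'\check\phi(2^{-n}t)$ for $t\leq d+2$ and large $n$. The two sides are combinations of the $\phi(\cdot-l)$ and of the $\check\phi(\cdot-l)$, $l\geq0$, and the coefficient of $\phi$ is $a_0^n\neq0$. Inverting this triangular system gives $\phi=\sum_{l\geq0}q_l\check\phi(\cdot-l)$ for $t\leq d+2$. Local independence on $(d+1,d+2)$ gives $q_1=\dots=q_{d+1}=0$. So $\phi=q_0\check\phi$, and $q_0=1$ by integration. Therefore $\lambda\in\Lambda$.
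\end{proof}

\begin{prop}\label{prop_scales}
Let $\lambda_1,\dots,\lambda_m$ lie in distinct cosets of $\Lambda$, and let $f_j\in M_{\lambda_j}$. If $\sum_jf_j$ is a polynomial on an open interval, then so is every $f_j$.
\end{prop}

\begin{proof}
Take a counterexample with $m$ minimal. After relabelling and rescaling, $\lambda_1=1$ and $f_1$ is not a polynomial on the interval. Lemma~\ref{lem_spread} with $H=\R$ shows that $\phi$ is locally in $M_{\lambda_2}+\dots+M_{\lambda_m}$. By minimality, the local summands are unique up to polynomials.

Cover $\R$ by a finite chain of intervals carrying such decompositions, with the zero decomposition on the first and the last. Adjusting polynomials from left to right, we get $\phi=\sum_{j\geq2}\phi_j$. Here $\phi_j$ is locally in $M_{\lambda_j}$, vanishes near $-\infty$, and is a polynomial near $+\infty$. The functions $\phi_j-\sum_la_l\phi_j(2\cdot-l)$ are locally in $M_{\lambda_j}$ and sum to zero. By minimality they are polynomials, and hence zero.

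For large $k$, the distribution $\phi_j^{(k)}$ has compact support. The quotient $R$ of its Fourier transform by that of $\phi$ is analytic near $0$. The two refinement equations give $R(2\xi)=2^kR(\xi)$, so $R$ is a multiple of $\xi^k$. Thus $\phi_j^{(k)}=c_j\phi^{(k)}$ and $\phi_j=c_j\phi$. Some $c_j$ is non-zero, and Lemma~\ref{lem_scale} gives $\lambda_j\in\Lambda$, a contradiction.
\end{proof}

\subsection{Blow-ups and flat points}

By Lemma~\ref{lem_irr}, we may equip $W$ with Barabanov's norm, with constant $\rho=2^{-\alpha}>0$. The largest component of $u\in W$ on a cell of level $n$ has norm exactly $\rho^n\|u\|$. Since $u\in C^1$ and $r\geq1$, this is $o(2^{-n})$. Hence $\rho<\frac12$.

\begin{lem}\label{lem_blow}
Let $F\in V$, $t_k\to t$ and $n_k\to\infty$, and let $\beta^k$ be the fractional part of $2^{n_k}t_k$. Along a subsequence,
\[
F(t_k+2^{-n_k}y)=p_k(y)+\rho^{n_k}U_k(y+\beta^k),\qquad p_k\in\Pi_r,\quad U_k\in V_0,
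\]
where $\beta^k\to\beta^*$ and the coefficients of $U_k$ converge to those of some $U\in V_0$.
\end{lem}

\begin{proof}
Choose $p_k$ so that $U_k|_{[0,1]}\in W$. The components of $U_k$ on any fixed cell $[i,i+1]$ are bounded in $k$. By Lemma~\ref{lem_poly}(c), the largest norm of a component is a norm on the finite-dimensional space $V_0|_{[-R,R]}/\Pi_r$, for each integer $R\geq1$. So the $U_k$ are locally bounded. By local independence each coefficient is bounded, and a diagonal argument concludes.
\end{proof}

We call $U(\cdot+\beta^*)$ a \emph{blow-up} of $F$ at $t$. Blow-ups of a sum $f=\sum_jF_j(\cdot+\beta_j)$ are formed term by term. Define the seminorms
\[
E(f,t)=\limsup_{s\to t,\ h\downarrow0}h^{-\alpha}\big|\Delta_h^{r+1}f(s)\big|,\qquad E(f;I)=\sup_{t\in I}E(f,t),
\]
and call $f$ \emph{flat} at $t$ if $E(f,t)=0$. We use the following facts.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
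\item $E(f,\cdot)$ is upper semicontinuous. Its values are preserved by adding elements of $\Pi_r$, and by passing from $f$ to $\rho^{-n}f(\tau+2^{-n}\cdot)$.
\item $E(\phi;\R)<\infty$. Hence $E(U_k-U;J)\to0$ in Lemma~\ref{lem_blow}, for every bounded $J$.
\item A sum $f$ as above is flat at $t$ if and only if all its blow-ups at $t$ lie in $\Pi_r$.
\item If $F\in V$ is not a polynomial on an open interval $I$, there is $t^*\in I$ with the following property. For any $n_k\to\infty$ there are $t_k\to t^*$, $t_k\in2^{-n_k}\Z$, along which no blow-up is a polynomial on $[0,1]$. In particular, $F$ is not flat at $t^*$.
\end{enumerate}
Fact (E1) is immediate. For (E2) and (E3), given $s_k\to t$ and $h_k\downarrow0$, choose $n_k$ with $2^{n_k}h_k\in[\frac12,1]$ and apply Lemma~\ref{lem_blow}; conversely, flatness forces every $\Delta_h^{r+1}$ to annihilate every blow-up. For (E4), start from a small cell in $I$ with non-zero component, and repeatedly pass to a half on which the norm is multiplied by $\rho$. These cells shrink to $t^*$, and the $t_k$ are left endpoints.

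Shifts that are distinct modulo $\D$ may merge in a blow-up. The next lemma shows that they still cannot cancel.

\begin{lem}\label{lem_cluster}
Let $c_1,\dots,c_m\neq0$, and let $I\subset(0,1)$ be an open interval. Let $\eps_1^k,\dots,\eps_m^k$ be distinct for each $k$ and tend to $0$ as $k\to\infty$. Then $E\big(\sum_jc_j\phi(\cdot+\eps_j^k);I\big)$ does not tend to $0$.
\end{lem}

\begin{proof}
We use induction on $m$. Suppose that it tends to $0$. Translating and shrinking $I$, we may take $\eps_1^k=0$. For $m=1$ this contradicts (E4).

Let $m\geq2$, and let $h$ be given by Lemma~\ref{lem_cut} for one function. Choose $n_k$ so that the numbers $\gamma_j^k=2^{n_k}\eps_j^k$ satisfy $h/2<\max_j|\gamma_j^k|\leq h$. Along a subsequence $\gamma_j^k\to\gamma_j$, and the $\gamma_j$ are not all equal. Let $U\in V_0$ be a blow-up of $\phi$ at these scales, as in (E4). By (E1) and (E2),
\[
E\Big(\sum_jc_jU(\cdot+\gamma_j^k);(0,1)\Big)\to0 .
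\]
Apply Lemma~\ref{lem_cut} to $U$, obtaining $Q$ and $G\neq0$. Take $J=[t-2h,t+2h]$ in (ii). Near any $t$, the function $\sum_jc_jG(\cdot+\gamma_j^k)$ either vanishes, or equals $Q\sum_jc_jU(\cdot+\gamma_j^k)$ with all $t+ih\in(0,1)$. Hence $E(\sum_jc_jG(\cdot+\gamma_j^k);\R)\to0$.

Let $t_*$ be the left end of the support of $G$, so that $G(t)=c\,\phi((t-t_*)/h)$ for $t\leq t_*+h$, with $c\neq0$. Let $\gamma=\max_j\gamma_j$ and put $t=t_*-\gamma+hs$. For $s$ in a small interval $(0,\eta)$ and large $k$, the sum reduces to
\[
c\sum_{j:\,\gamma_j=\gamma}c_j\,\phi\big(s+(\gamma_j^k-\gamma)/h\big).
\]
It has fewer than $m$ terms, which contradicts the induction hypothesis.
\end{proof}

\begin{prop}\label{prop_sep}
Let $F_j\in V$, and let the real numbers $\beta_j$ be distinct modulo $\D$. If $\sum_{j=1}^mF_j(\cdot+\beta_j)$ is flat at $t$, then every term is flat at $t$.
\end{prop}

\begin{proof}
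Suppose that the first term is not. By (E3), it has a non-polynomial blow-up along some $(t_k,n_k)$. Apply Lemma~\ref{lem_blow} to all the terms along a common subsequence. This gives $U_j\in V_0$ and $\beta_j^k\to\beta_j^*$, where $\beta_1^k,\dots,\beta_m^k$ are distinct modulo $\D$ for each $k$. By (E1) and (E2), $E(\sum_jU_j(\cdot+\beta_j^k);J)\to0$ for every bounded $J$.

After a translation, $\beta_1^*=0$ and $U_1$ is not a polynomial on $[0,1]$. Apply Lemma~\ref{lem_cut} to the functions $U_j(\cdot+\beta_j^*)$, and put $\eps_j^k=\beta_j^k-\beta_j^*$. As in the previous proof, $E(\sum_jG_j(\cdot+\eps_j^k);\R)\to0$.

Let $t_*$ be the leftmost point of the supports of the $G_j$, and let $S$ be the set of $j$ whose support starts at $t_*$. For $j\in S$ we have $t_*+\beta_j^*\in\D$, so the $\eps_j^k$ with $j\in S$ are distinct. On a short interval to the right of $t_*$, and for large $k$, the sum equals $\sum_{j\in S}c_j\phi((t-t_*+\eps_j^k)/h)$ with $c_j\neq0$. This contradicts Lemma~\ref{lem_cluster}.
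\end{proof}

At a given point, many elements of $W$ may be flat. We now show that they cannot be selected differentiably.

\begin{prop}\label{prop_section}
Let $I\subset(0,1)$ be an open interval, and let $v:I\to W$ be $C^1$. If the function $v(t)$ is flat at $t$ for every $t\in I$, then $v=0$.
\end{prop}

\begin{proof}
Call such a map a \emph{flat section}. If $v$ is a flat section, so is $s\mapsto A_\eps v((s+\eps)/2)$, wherever it is defined. Let $k$ be the largest number of flat sections on a common interval that are linearly independent at some point, and suppose that $k\geq1$.

Restricting to a small cell and rescaling, we get $C^1$ maps $v_1,\dots,v_k:[0,1]\to W$ that are independent at every point and are flat sections on $(0,1)$. Let $Z(s)$ be the span of the $v_i(s)$. By maximality and continuity,
\begin{equation}\label{eq_equiv}
A_\eps\,Z\big((s+\eps)/2\big)=Z(s),\qquad s\in[0,1].
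\end{equation}
If $Z$ is constant, then $Z=W$ by Lemma~\ref{lem_irr}. Every element of $W$ is then flat throughout $(0,1)$, contrary to (E4). So $Z$ is not constant.

Let $\omega=v_1\wedge\dots\wedge v_k$, and let $Y$ be the space of functions $\ell\circ\omega$, with $\ell$ a linear form on $\bigwedge^kW$. By \eqref{eq_equiv}, $(\bigwedge^kA_\eps^{-1})\,\omega(s)=c_\eps(s)\,\omega((s+\eps)/2)$, where $c_\eps$ is $C^1$ and has no zeros. Hence
\[
T_\eps f(s)=c_\eps(s)f\big((s+\eps)/2\big)
\]
defines invertible operators on $Y$. With this action, $Y$ is a quotient of the dual of $\bigwedge^kW$. By Lemma~\ref{lem_irr} and Chevalley's theorem, $Y$ is semisimple.

Since $Z$ is not constant, there are $\tau\in\D\cap(0,1)$ and $f_0,f_1\in Y$ with $f_0(\tau)=1$, $f_1(\tau)=0$ and $f_1'(\tau)=1$. For large $n$, a product of $n$ operators $T_\eps$ has the form $f\mapsto C_n(s)f(\tau+2^{-n}s)$. The factors of $C_n$ are functions $c_\eps$ composed with affine maps of slopes $1,\frac12,\frac14,\dots$, so the functions $\log|C_n|$ are uniformly Lipschitz. Along a subsequence, $C_n/C_n(0)$ converges uniformly to some $C_\infty>0$. Applying the products to $f_0/C_n(0)$ and $2^nf_1/C_n(0)$ shows that $C_\infty\in Y$ and $sC_\infty\in Y$. Thus $Y_1=\{f\in Y:sf\in Y\}$ is non-zero. It is invariant, because
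\begin{equation}\label{eq_comm}
T_\eps(sf)=\tfrac12(s+\eps)\,T_\eps f .
\end{equation}

Let $Y_0\subset Y_1$ be a minimal non-zero invariant subspace. The subspace $\{f\in Y_0:sf\in Y_0\}$ is invariant. It is proper, since $f,sf,s^2f,\dots$ are independent for $f\neq0$, and so it is zero. Therefore $Y_0\oplus sY_0$ is an invariant subspace of $Y$. By semisimplicity, $Y_0$ has an invariant complement in it, which has the form $\{sf-Bf:f\in Y_0\}$ for a linear map $B:Y_0\to Y_0$. By \eqref{eq_comm}, its invariance means that $T_\eps B=\frac12(B+\eps)T_\eps$ on $Y_0$. Taking traces gives $\operatorname{tr}B=\eps\dim Y_0$ for both $\eps=0$ and $\eps=1$, which is impossible.
\end{proof}

\subsection{Compositions}

Fix $\xi_k\to\xi$ in $\R$ and $n_k\to\infty$, and put $h_k=2^{-n_k}$. Let $f$ be $C^1$ near $\xi$. We say that $f$ has the \emph{principal part} $\cD f\in C(\R)$ if
\[
f(\xi_k+h_ky)=p_k(y)+\rho^{n_k}\big(\cD f(y)+o(1)\big)
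\]
locally uniformly in $y$, for some polynomials $p_k$ of bounded degree. Affine functions have principal part $0$, and any principal part of the zero function is a polynomial.

\begin{lem}\label{lem_chain}
Suppose that $f$ and $g$ have principal parts, and that $F\in V$ has the blow-up $U$ along $(g(\xi_k),n_k)$. Then $fg$ and $F\circ g$ have the principal parts
\[
\cD(fg)=f(\xi)\,\cD g+g(\xi)\,\cD f,\qquad \cD(F\circ g)(y)=F'(g(\xi))\,\cD g(y)+U\big(g'(\xi)y\big).
\]
\end{lem}

\begin{proof}
The polynomials attached to $f$ and $g$ tend locally uniformly to the constants $f(\xi)$ and $g(\xi)$. Multiplying the two expansions gives the first formula.

For the second, write $g(\xi_k+h_ky)=g(\xi_k)+h_kz_k(y)$. Then $z_k(y)\to g'(\xi)y$. Also $z_k=q_k+(\rho^{n_k}/h_k)(\cD g+o(1))$, where the $q_k$ are polynomials of bounded degree and $\rho^{n_k}/h_k\to0$. By hypothesis,
\[
F(g(\xi_k)+h_kz)=P_k(z)+\rho^{n_k}\big(U(z)+o(1)\big),\qquad P_k\in\Pi_r .
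\]
As $F\in C^1$, the polynomials $(P_k(z)-F(g(\xi_k)))/h_k$ tend to $F'(g(\xi))z$. Their degrees are bounded, so $P_k'/h_k\to F'(g(\xi))$ locally uniformly. By the mean value theorem,
\[
P_k(z_k)=P_k(q_k)+\rho^{n_k}\big(F'(g(\xi))\,\cD g+o(1)\big).
\]
Finally, $P_k\circ q_k$ has bounded degree, and $U(z_k(y))\to U(g'(\xi)y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_indep}]
Suppose that a non-zero polynomial $P$ in the variables of $g_1,\dots,g_m$ vanishes on some ball in $X$. Take $m$ minimal, and then $P$ of minimal degree. Then $m\geq1$, and $P$ involves some $\theta_\nu[g_m]$. Let $v_{m\nu}(x)$ be the partial derivative of $P$ with respect to the variable $\theta_\nu[g_m]$, evaluated at the input $x$. These functions are $C^1$. By minimality of the degree, we may shrink the ball so that $(v_{m\nu}(x))_\nu\neq0$ throughout. Since the list is reduced, we may also assume that no $\nabla g_i$ vanishes.

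\emph{Restriction to a segment.} Consider each $i$ in turn. If $\nabla g_i(x)\notin\Lambda\nabla g_m(x)$ at some point, shrink the ball so that this holds at every point. Otherwise, by continuity, $g_i=\lambda_ig_m+\beta_i$ on the ball, with constants $\lambda_i\in\Lambda$ and $\beta_i\in\R$. Let $S\ni m$ be the set of indices of the second kind. As no two entries are related, the numbers $\beta_i/\lambda_i$, $i\in S$, are distinct modulo $\D$.

Restrict everything to a short segment in the ball, with parameter $\xi$. By choosing its direction outside countably many hyperplanes, we ensure that no $g_i'$ vanishes on it, and that $g_i'/g_m'\notin\Lambda$ on it for $i\notin S$.

\emph{Linearization.} Fix $\xi$ and put $t=g_m(\xi)$. Take any $t_k\to t$ and $n_k\to\infty$, and let $\xi_k=g_m^{-1}(t_k)$. Along a subsequence, each $\theta_\nu$ has a blow-up $U_{i\nu}$ along $(g_i(\xi_k),n_k)$. Apply Lemma~\ref{lem_chain} successively to $g_1,\theta_\nu\circ g_1,g_2,\dots$, and finally to $P$. This gives the principal part
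\begin{equation}\label{eq_lin}
\sum_{i=1}^m\sum_{\nu=1}^Nv_{i\nu}(\xi)\,U_{i\nu}\big(g_i'(\xi)y\big).
\end{equation}
The coefficients $v_{i\nu}(\xi)$ are those of backpropagation. They depend on $\xi$ but not on the sequences. For $i=m$ they are the partial derivatives defined above, since no entry depends on $\theta_\nu[g_m]$. As $P$ vanishes, \eqref{eq_lin} is a polynomial in $y$.

\emph{Separation of the last entry.} The terms with $i\in S$ lie in $M_{g_m'(\xi)}$, and the others belong to different cosets. By Proposition~\ref{prop_scales} and \eqref{eq_phases},
\[
\sum_{i\in S}\sum_\nu v_{i\nu}(\xi)\,U_{i\nu}(\lambda_iy)\in\Pi_r .
\]
This is the blow-up along $(t_k,n_k)$ of the function
\[
f(s)=\sum_{i\in S}\sum_\nu v_{i\nu}(\xi)\,\theta_\nu\big(\lambda_i(s+\beta_i/\lambda_i)\big).
\]
The sequences were arbitrary, so $f$ is flat at $t$ by (E3). Since $\theta_\nu(\lambda_i\cdot)\in V$, Proposition~\ref{prop_sep} shows that $\sum_\nu v_{m\nu}(\xi)\theta_\nu$ is flat at $t$.

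This holds for every $\xi$. Hence $t\mapsto\sum_\nu v_{m\nu}(g_m^{-1}(t))\,\theta_\nu$ is a $C^1$ flat section without zeros, which contradicts Proposition~\ref{prop_section}.
\end{proof}

\section{Conclusions}\label{sec_concl}

For admissible activations, all coincidences between networks of any architectures are generated, region by region, by neuron splitting, polynomial generation and trivial simplifications. Splitting and identity insertion suffice exactly when the approximation order is two. Outside the spline case, every network that reproduces a generic unsaturated one contains, locally, a dyadically scaled and shifted copy of each of its preactivations.

These are statements about exact equality on open sets. They do not address finite training sets, approximate compression or the speed of training. Differentiability of $\phi$ was used to linearize compositions, and we do not know whether Theorem~\ref{thm_indep} holds for schemes that are merely continuous. It would also be of interest to bound the smallest number of regions needed in Theorem~\ref{thm_main}.

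\end{document}
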